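# Minimax Regret for Budgeted Bandits with Pausable Pulls, Individual Budgets and Arbitrary Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a budgeted Multi-Armed Bandit problem in which each of $K$ arms has an individual budget of pulls, $N$ in total, and a pull can be paused and resumed free of charge. A pull pays a reward in $[0,1]$ once its hidden cost has been spent on it. Costs are arbitrary positive integers or infinite, and neither costs nor rewards need to come from a distribution. The benchmark $\mathrm{OPT}(B)$ is the best adaptive policy that knows the global budget $B$ and each arm's multiset of cost–reward pairs, but not their random order. We give one algorithm, told only the individual budgets, whose expected regret at every budget $B$ is

$$O\Big(\sqrt{K\cdot \mathrm{OPT}(B)\cdot\ln\big(e+N/\mathrm{OPT}(B)\big)}\Big).$$

The hidden constant is absolute, so the bound involves no minimum cost, maximum cost, moment or density gap. For equal individual budgets, we prove that this bound, truncated at $\mathrm{OPT}(B)$, is tight in the worst case, even for *i.i.d.* costs and unit rewards.

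## 1. Introduction

In a budgeted Multi-Armed Bandit (MAB) problem, pulls cost money and play ends when the money runs out (Tran-Thanh et al., 2012; Ding et al., 2013). Xu and Xu (2025) analyze such problems by asking where each unit of budget goes. They leave three issues open: the dependence on the minimum density gap, the need to know the minimum mean cost $\lambda$, and arms that have individual budgets besides the global one.

We address all three for pulls that can be paused. As an example, consider a solver that receives finitely many problems from each of $K$ families. An attempt may take a second, a week, or forever. It can be suspended and continued later, but a discarded problem cannot be replaced. The learner must find out which families deserve its time, how long to persist, and when to return to suspended work. Since the stock of problems is finite, the question makes sense even without a probabilistic model for them.

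**Budgeted MAB with Pausable Pulls** (BMAB-PP). Arm $j\in[K]$ can be pulled at most $N_j\ge1$ times, and $N=\sum_jN_j$. We call each available pull a *job*. A job has a hidden cost $c\in\{1,2,\dots\}\cup\{\infty\}$ and a hidden reward $v\in[0,1]$. These values are fixed in advance and otherwise arbitrary. The jobs of each arm are put in uniformly random order, independently across arms; a learner can perform this shuffle itself.

In each step, a policy pays one unit of budget to an unfinished job of its choice. The amount paid to a job so far is its *age*. When the age reaches $c$, the job finishes, and $v$ is observed and collected. There is no other feedback. Play ends after $B$ steps, or when all jobs have finished.

**The Informed Benchmark.** An *informed* policy knows $B$ and the multiset of pairs $(c,v)$ of every arm, but not the shuffles. Let $\mathrm{OPT}(B)$ be the largest expected reward of such a policy. The regret of an algorithm is $\mathrm{OPT}(B)-\mathbb E[\mathrm{ALG}(B)]$, where $\mathrm{ALG}(B)$ is its reward within budget $B$.

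A benchmark that also saw the shuffles would be out of reach. Take one arm with unit rewards, $\sqrt N$ jobs of cost 1, and all other costs infinite. That benchmark earns $\sqrt N$ from budget $\sqrt N$, while any policy that does not see the shuffle earns $O(1)$.

Throughout, $C$ denotes absolute constants and $C_p$ denotes constants depending only on $p$. Their values may change from line to line.

Table 1: Main notation.

| Symbol | Meaning |
|---|---|
| $N_j$, $N$ | Number of jobs of arm $j$, and of all arms |
| $\Gamma(n)=\sqrt{Kn\ln(e+N/n)}$ | Regret rate, with $\Gamma(0)=0$ |
| $\theta$ | Price of one unit of budget |
| $G_I,S_I,Q_I,X_I$ | Reward, survivors, spending and profit of a set $I$ of jobs |
| $g_j,s_j,q_j,x_j$ | The same quantities averaged over arm $j$ |
| $F(b)$ | Fluid value of budget $b$ |
| $h$ | Precision parameter of an epoch |

## 2. Main Techniques

Running a job with *cap* $t\in\{0,1,\dots\}$ means paying until it finishes or has age $t$. For a set $I$ of jobs of one arm and a price $\theta>0$, define

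$$G_I(t)=\sum_{k\in I}v_k\mathbf 1\{c_k\le t\},\qquad S_I(t)=\sum_{k\in I}\mathbf 1\{c_k>t\},$$

$$Q_I(t)=\sum_{u<t}S_I(u),\qquad X_I(t)=G_I(t)-\theta Q_I(t).$$

Let $g_j,s_j,q_j,x_j$ be these functions for the whole of arm $j$, divided by $N_j$. Put $\phi_j(\theta,T)=\max_{t\le T}x_j(t)\ge0$ and $\phi_j(\theta)=\sup_T\phi_j(\theta,T)$. We drop $j$ when the arm is fixed. We often use the fact that $G_I(t)-G_I(r)\le S_I(r)$ for $r\le t$.

**A Concave Value of Budget.** Xu and Xu (2025) value a budget $b$ at $b\rho_*$, where $\rho_*$ is the best density. With individual budgets, this line must be replaced by a concave curve.

A *plan* assigns cap $t$ to a fraction $p_{j,t}$ of arm $j$. Its reward is $\sum_{j,t}N_jp_{j,t}g_j(t)$ and its cost is $\sum_{j,t}N_jp_{j,t}q_j(t)$. Let $F(b)$ be the largest reward of a plan of cost at most $b$. Caps above the largest finite cost are useless, so this is a finite linear program. Thus $F$ is concave and nondecreasing, $F(0)=0$, and by duality

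$$F(b)=\inf_{\theta>0}\Big\{\theta b+\sum_jN_j\phi_j(\theta)\Big\}.\tag{1}$$

The program is a fractional knapsack. Its greedy solution takes the rising segments of the concave envelopes of the curves $t\mapsto(q_j(t),g_j(t))$ in order of decreasing slope, and it only ever raises caps. Let $p^y$ be the greedy plan at the moment its reward reaches $y$, or the final plan if that never happens. Every earlier greedy plan arises from $p^y$ by lowering caps. Hence

$$\sum_{j,t}N_jp^y_{j,t}\,\phi_j(\theta,t)\ge F(b)-\theta b\qquad\text{whenever }F(b)\le y.\tag{2}$$

An informed policy can beat $F$, because it can keep count of the pairs that remain. The next lemma, proved in Section 6, limits this advantage.

**Lemma 1.** $F(B)\ge \mathrm{OPT}(B)-C\,\Gamma(\mathrm{OPT}(B))$.

**A Budget-based Analysis with Reuse of Work.** A *profile* $W$ assigns a cap to every job. Let $\mathrm{cost}(W)$ and $\mathrm{rew}(W)$ be the realized cost and reward of running all jobs with these caps, and let

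$$\mathrm{gap}(W)=F(\mathrm{cost}(W))-\mathrm{rew}(W).$$

Write $V\vee W$ and $V\wedge W$ for the jobwise maximum and minimum. Since jobs can be resumed, running $V$ and then $W$ costs only $\mathrm{cost}(V\vee W)$.

**Lemma 2.** $\mathrm{gap}(V\vee W)\le \mathrm{gap}(V)+\mathrm{gap}(W)-\mathrm{gap}(V\wedge W)$.

*Proof.* Both $\mathrm{cost}$ and $\mathrm{rew}$ satisfy $f(V\vee W)+f(V\wedge W)=f(V)+f(W)$. The costs of $V$ and $W$ lie between those of $V\wedge W$ and $V\vee W$. The claim follows from the concavity of $F$. □

Lemma 2 lets an algorithm begin again with a finer precision without writing off the budget already spent. This is how we avoid knowing $B$ or $\mathrm{OPT}(B)$.

## 3. Main Contributions

### 3.1 Regret Upper Bound for BMAB-PP

Section 4 presents a Descending-Price Algorithm (DPA), whose only input is $N_1,\dots,N_K$.

**Theorem 1.** *For every instance of* BMAB-PP *and every budget $B$,*

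$$\mathrm{OPT}(B)-\mathbb E[\mathrm{DPA}(B)]\le C\sqrt{K\cdot\mathrm{OPT}(B)\cdot\ln\big(e+N/\mathrm{OPT}(B)\big)}.$$

In particular, DPA earns a $1-o(1)$ fraction of the informed optimum whenever that optimum grows faster than $K\ln(e+N/K)$.

**Corollary 1.**

1. *Suppose the pairs $(c,v)$ are independent, with an arbitrary distribution for each arm. The bound of Theorem 1 then holds with $\mathrm{OPT}$ replaced by $\mathrm{OPT}^{\rm iid}$, the value of the best adaptive policy that knows $B$ and the distributions.*
2. *Suppose costs are real numbers in $(0,\infty]$ and policies may pay arbitrary amounts. Fix any $B_0>0$ and run* DPA *with unit of payment $B_0/N^2$. The bound of Theorem 1 then holds for all $B\ge B_0$, with a constant independent of $B_0$.*

**Comparison with the Work (Xu & Xu, 2025).** Their variable-cost bound has order $K\lambda^{-3}d^{-1}\ln B$ for small density gaps $d$. It needs bounded *i.i.d.* costs, a known $\lambda$ and unlimited pulls. Theorem 1 needs none of these. It does need pausing, and it gives no logarithmic rate on a fixed instance, so neither result implies the other.

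**Comparison with the Work (Cayci et al., 2020).** This is the closest learning model we know. Pulls can be aborted, possibly at a charge, but not resumed. They are *i.i.d.* with finite fourth moments and are unlimited in number. The regret is $O(\ln B)$ for finitely many cutoffs and $O(\sqrt{B\ln B})$ for a continuum. With unlimited pulls, a single arm with a single cutoff is nearly optimal. In our model, good policies may have to use many arms and revisit jobs as the budget grows.

In fact, no policy that only aborts can satisfy Corollary 1(1), even if it knows the distribution. Take one arm with unit rewards and costs 1 or 5 with equal probability. Within budget $N$, let $z$, $\ell$ and $a$ be the expected numbers of jobs started, long jobs finished and jobs abandoned. Then $z+4\ell\le N$ and $z/2\le \ell+a+1$. The expected reward $z/2+\ell$ is therefore at most $(N+a+1)/3$, while the optimum is at least $N/2$. At budget $5N$ the regret is at least $a$. One of these two regrets is at least $(N-2)/8$.

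### 3.2 Regret Lower Bound for BMAB-PP

**Theorem 2.** *Let $N\ge8$ be a multiple of $K$, let $N_j=N/K$ for all $j$, and let $B=N$. For every $n\in[1,N]$ and every algorithm, even one that knows $B$ and $n$, there is an i.i.d. instance with unit rewards such that $\mathrm{OPT}^{\rm iid}(B)\le n$ and*

$$\mathrm{OPT}^{\rm iid}(B)-\mathbb E[\mathrm{ALG}(B)]\ge \min\{n,\Gamma(n)\}/C.$$

For these individual budgets, the minimax regret over all budgets and *i.i.d.* instances with optimum at most $n$ is thus $\Theta(\min\{n,\Gamma(n)\})$. By Theorem 1, this rate remains achievable when the distribution is removed and the budget is hidden.

## 4. Main Algorithm

For a precision $h\ge1$, define

$$H=1+\ln h,\qquad \tau(m)=\min\{h,\;h^{3/4}m^{1/8}\},\qquad M_h=K\ln\Big(e+\frac{N}{Kh^2}\Big),\qquad n_h=h^2M_h.$$

Split the shuffled jobs of arm $j$ into consecutive *batches* $I_{j,0},I_{j,1},\dots$ of sizes $1,2,4,\dots$. The last batch may be shorter. A cap $t$ is *acceptable* for a batch $I$ at price $\theta$ if

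$$X_I(t)\ge X_I(r)-\tau(|I|)\qquad\text{for all }r\le t.$$

Define caps recursively by

$$T_{j,0}(\theta)=\lfloor H/\theta\rfloor,\qquad T_{j,i+1}(\theta)=\max\{t\le T_{j,i}(\theta):t\text{ is acceptable for }I_{j,i}\}.$$

Running batch $i$ with its cap reveals everything needed to compute the cap of batch $i+1$.

**Algorithm 1:** A Descending-Price Algorithm for BMAB-PP (DPA).

1. **Start an epoch.** Let $h$ be the least number in $\{1,2,4,\dots\}$ for which $n_h$ exceeds the reward collected so far. Set $\theta=2H$, a price at which all caps are zero.
2. **Lower the price.** Set $\theta\leftarrow\theta/(1+1/h)$.
3. **For** each arm $j$, and each of its batches $i$ in increasing order, **do**:
   - *Extend* the batch: take its jobs in order, and pay each until it has finished or has age at least $T_{j,i}(\theta)$.
   - After the extension, go to Step 1 if the total reward is at least $n_h$.
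4. Go to Step 2.

**Remarks.** (1) Any maximizer of $X_I$ on an interval $[0,T]$ is acceptable. Therefore

$$X_{I_{j,i}}(T_{j,i+1})\ge\max_{t\le T_{j,i}}X_{I_{j,i}}(t)-\tau(2^i).\tag{3}$$

(2) Lowering $\theta$ preserves acceptability, so caps only rise within an epoch. They tend to infinity as $\theta\to0$. Thus DPA keeps spending until the budget or the jobs run out.

(3) The tolerance $\tau$ contains no logarithm, so good caps are sometimes rejected. We bound the size of the resulting loss, an idea taken from the analysis of MOSS (Audibert & Bubeck, 2009). Doubling batches are also used in random-order linear programming (Agrawal et al., 2014).

## 5. Preliminaries for the Regret Analysis

Call a nonnegative random variable $Y$ *tame* if $\|Y\|_p\le C_p$ for every finite $p\ge1$. Sums and products of boundedly many tame variables are tame. So are countable convex combinations with deterministic weights.

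We write $U\preceq w$ if $U\le Yw$ for a tame $Y$ that is a function of the shuffles. **The same $Y$ must work for all prices, caps and profiles under discussion.** This uniformity allows us to substitute the random price reached by the algorithm.

**Facts about the parameters.** The function $\Gamma$ is increasing and concave, and $\Gamma(n)/n$ is decreasing. Hence, for $A\ge0$,

$$A\ge n-C\Gamma(n)\quad\Longrightarrow\quad A\ge n'-C\Gamma(n')\ \text{ for all }0\le n'\le n.\tag{4}$$

The quantity $M_h$ is decreasing, $n_h$ is increasing, and $n_{2h}\le4n_h$. For $n>0$, let $h(n)$ be the least $h\in\{1,2,4,\dots\}$ with $n_h\ge n$. For this $h$, the number $L=M_h/K$ satisfies

$$L=\ln(e+NL/n_h)\le\ln L+\ln(e+N/n),$$

so $L\le2\ln(e+N/n)$. It follows that

$$n\le\sqrt2\,\Gamma(n)\ \text{ if }h(n)=1,\qquad h(n)M_{h(n)}\le\sqrt8\,\Gamma(n)\ \text{ if }h(n)>1.\tag{5}$$

Splitting the sums at $h^2$ and using the concavity of the logarithm gives

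$$\sum_j\sum_{i:\,2^i\le N_j}\tau(2^i)\le ChM_h,\qquad \sum_j\sum_{m=1}^{N_j}\frac{\tau(m)}m\le ChM_h.\tag{6}$$

Let $\psi(y)=h^{1/2}y^{1/4}+h^{-1/2}y^{3/4}$. This function is increasing and subadditive, and $\psi(\kappa y)\le\max\{\kappa^{1/4},\kappa^{3/4}\}\psi(y)$. For $\tau=\tau(m)$ with $m\ge1$ we have $h^{3/4}\le\tau\le h$, which gives

$$\psi(\tau)\le2\tau h^{-1/16},\qquad H\psi(\tau)\le C\tau.\tag{7}$$

Moreover, for $Z\ge1$ and $0\le\mu\le m$,

$$Z\big(\psi(\mu+\tau)+\tau\big)\le\mu/h+CZ^4\tau.\tag{8}$$

Indeed, if $\mu\le h^2$ then $\psi(\mu)\le2\tau$. Otherwise $\tau=h$, and $Z\psi(\mu)\le2Z(\mu/h)^{3/4}h^{1/4}\le\mu/h+16Z^4h$.

**Sampling estimates.** For the rest of this section, $I$ is a fixed interval of $m$ positions in one arm, and $\tau=\tau(m)$. The pair $(A,a)$ stands for either $(G,g)$ or $(S,s)$. Let $D_I(y)$ be the maximum of $\big|A_{I'}(t)-|I'|a(t)\big|$ over both pairs, all subintervals $I'\subseteq I$, and all $t$ with $ma(t)\le y$.

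**Lemma 3.** *For $y>0$ and even $p\ge2$, we have $\|D_I(y)\|_p\le C_p(y^{1/2}+y^{1/p})$.*

*Proof.* Fix one pair $(A,a)$. Let $E_k$ be the maximum over $t$ when $I'$ consists of the first $k$ positions of $I$, and let $y_k=ky/m$. Only finitely many $t$ give distinct terms.

We use the following comparison: a continuous convex function of a sum of vectors sampled without replacement has expectation at most its expectation under sampling with replacement (Hoeffding, 1963, Theorem 4; see Gross & Nesme, 2010, for the vector form). So in bounding $\|E_k\|_p$ we may take the $k$ jobs to be independent.

Now symmetrize with random signs. The sets $\{c\le t\}$ are nested, and so are the sets $\{c>t\}$. Given the sample, the signed sums are therefore partial sums of one sequence of independent symmetric terms. The Doob and Khintchine inequalities give $\mathbb E[E_k^p]\le C_p\mathbb E[\Sigma^{p/2}]$, where $\Sigma$ is the sum of the squared terms in the largest set. This is a sum of independent $[0,1]$ variables, and $\mathbb E\Sigma\le y_k$. Expanding the power gives $\mathbb E[\Sigma^{p/2}]\le C_p(y_k^{p/2}+y_k)$.

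In the shuffled order, sample means form a reverse martingale, so $E_k/k$ is a reverse submartingale. Doob's inequality gives $\|\max_{k\le k'<2k}E_{k'}\|_p\le4\|E_k\|_p$. Sum over $k=1,2,4,\dots\le m$, and note that a subinterval is a difference of two prefixes. □

**Lemma 4.** *For each $h$ there is a tame $Z_I\ge1$ such that, for both pairs, all $t$ and all subintervals $I'\subseteq I$,*

$$\big|A_{I'}(t)-|I'|a(t)\big|\le Z_I\,\psi(ma(t)+\tau),\tag{9}$$

$$ma(t)+\tau\le Z_I\,(A_{I'}(t)+\tau)\qquad\text{if }|I'|\ge m/3.\tag{10}$$

*Proof.* We have $\sqrt y/\psi(y)\le\min\{(y/h^2)^{1/4},(h^2/y)^{1/4}\}$. By Lemma 3, the variable $Z=1+2\sum_{l\ge0}D_I(2^l)/\psi(2^l)$ is tame. Rounding $y=ma(t)+\tau$ up to a power of two proves (9) with $Z$.

Suppose $|I'|\ge m/3$ and $y>6(A_{I'}(t)+\tau)$. Then

$$y/6\le |I'|a(t)-A_{I'}(t)\le Z\psi(y)\le2Z\tau(y/\tau)^{3/4},$$

so $y\le(12Z)^4\tau$. Both claims therefore hold with $Z_I=(12Z)^4$. □

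The next lemma takes the place of a tail assumption on costs. If continuing up to a cap is nearly profitable from every age, then the number of survivors must decay quickly.

**Lemma 5.** *Let $f\ge0$ be nonincreasing, let $\mu\ge0$ and $0\le\delta\le\tau$, and suppose that*

$$\theta\sum_{r\le u<t}f(u)\le\min\{f(r),\mu\}+\delta\qquad\text{for all }r<t.$$

*Then:*

- *(a) $\theta\cdot\#\{u<t:y/2<f(u)\le y\}\le2(\min\{y,\mu\}+\delta)/y$ for every $y>0$.*
- *(b) $\theta\sum_{u<t:\,f(u)>\tau}\psi(f(u)+\tau)\le C\psi(\mu+\tau)$.*
- *(c) If also $\theta t\le H$, then $\theta\sum_{u<t}\psi(f(u)+\tau)\le C(\psi(\mu+\tau)+\tau)$.*

*Proof.* For (a), apply the hypothesis at the first element of the set. For (b), put $\nu=\mu+\tau$ and use (a) at $y=2\tau,4\tau,\dots$. Level $y$ contributes at most

$$8\psi(y)\min\{1,\nu/y\}\le8\psi(\nu)\min\{(y/\nu)^{1/4},(\nu/y)^{1/4}\},$$

and these terms have sum at most $C\psi(\nu)$. For (c), the remaining ages contribute at most $H\psi(2\tau)\le C\tau$ by (7). □

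**Lemma 6.** *There is $\eta_I\preceq\tau(|I|)$ such that, for all $\theta>0$, all $t$ and all subintervals $I'$ with $|I'|\ge|I|/3$,*

$$X_{I'}(t)\le|I'|\phi(\theta)+G_{I'}(t)/h+\eta_I.$$

*Proof.* Put $\mu=G_{I'}(t)$ and let $t_1$ maximize $X_{I'}$ on $[0,t]$. Lemma 5 applies at $t_1$ with $f=S_{I'}$ and $\delta=0$.

Let $t_2$ be the first age $u\le t_1$ with $S_{I'}(u)\le\tau$, or $t_1$ if there is none. Then $X_{I'}(t)\le X_{I'}(t_1)\le X_{I'}(t_2)+\tau$. By (9) and (10), each deviation is at most $Z_I^2\psi(A_{I'}+\tau)$. Lemma 5(b) gives

$$X_{I'}(t_2)\le|I'|x(t_2)+CZ_I^2\psi(\mu+\tau).$$

Inequality (8) completes the proof, with $\eta_I=CZ_I^8\tau$. □

## 6. Analysis of the Informed Benchmark

*Proof of Lemma 1.* Given the history, unfinished jobs with the same arm and age are exchangeable. We may thus assume that the informed policy always chooses the earliest among such jobs. By induction, an unfinished job is then at least as old as every later job of its arm.

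Fix the job in position $k$ of arm $j$. Let $I=\{k,\dots,N_j\}$ and $m=|I|$. Condition on the policy's random bits, on all other arms, and on the first $k-1$ jobs of arm $j$. This determines the multiset of $I$, whose order remains uniform. Let $\mathcal E_u$ be the event that job $k$ is ever paid at age $u$, and let $\pi_u$ be its conditional probability.

Reveal also which jobs of $I$ have cost at most $u$, together with their costs and rewards. This determines $\mathcal E_u$. Indeed, if $c_k\le u$ the event fails. Otherwise no job of $I$ passes age $u$ before job $k$ does, so the run can be reconstructed up to that moment. Given this information and $c_k>u$, job $k$ is uniform among the $S_I(u)$ survivors.

Put $z_u=\pi_u/S_I(u)$, with $0/0=0$. The step of job $k$ at age $u$ has expected cost $z_uS_I(u)$ and expected reward $z_u(G_I(u+1)-G_I(u))$. The job must survive this step to be paid again, so $\pi_{u+1}\le z_uS_I(u+1)$. Hence

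$$1/m\ge z_0\ge z_1\ge\cdots\ge z_B=0.$$

Let $f=(1-1/h)G_I-\theta Q_I$. For job $k$, the conditional expectation of $(1-1/h)\cdot\text{reward}-\theta\cdot\text{cost}$ equals

$$\sum_{u\ge0}z_u\big(f(u+1)-f(u)\big)=\sum_{t\ge1}(z_{t-1}-z_t)f(t)\le\phi_j(\theta)+\eta_I/m,$$

where the inequality is Lemma 6. Take expectations, sum over all jobs, and use (6) and (1). We obtain

$$(1-1/h)\,\mathrm{OPT}(B)\le F(B)+ChM_h.$$

The lemma is trivial if $\mathrm{OPT}(B)=0$. Otherwise choose $h=h(\mathrm{OPT}(B))$, so that $\mathrm{OPT}(B)/h\le hM_h$. If $h>1$, the second part of (5) gives the claim. If $h=1$, the first part gives it, since $F\ge0$. □

## 7. Regret Analysis for DPA

The caps $T_{j,i}(\theta)$ are functions of the shuffles for every $h$ and $\theta$, whether or not the algorithm visits these values. Let $T_j(\theta)$ be the cap of the last batch of arm $j$, which is the arm's smallest cap. Define

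$$\Phi_h(\theta)=\sum_jN_j\,\phi_j\big(\theta,T_j(\theta)\big)\ge0.$$

This is the fluid profit still available after all rejections. It satisfies

$$\Phi_h(\theta)\ge\Phi_{\beta h}(\beta\theta)\qquad\text{for all }\beta\ge1.\tag{11}$$

To see this, note that replacing $h$ by $\beta h$ multiplies $H$ and $\tau$ by at most $\beta$. A cap acceptable at $(\beta h,\beta\theta)$ thus satisfies

$$\beta\theta\,(Q_I(t)-Q_I(r))\le G_I(t)-G_I(r)+\beta\tau(|I|)\qquad\text{for all }r\le t.$$

Dividing by $\beta$ shows that it is acceptable at $(h,\theta)$. By induction, the caps at $(h,\theta)$ are at least as large, and the price is no higher.

We first show that rejections destroy little value.

**Lemma 7.** *For each $h\ge1$ and $y>0$ there is a tame $Y$ such that*

$$\Phi_h(\theta)\ge F(b)-\theta b-Yy/h\qquad\text{for all }\theta>0\text{ and all }b\text{ with }F(b)\le y.$$

*Proof.* Fix an arm and a cap $\bar t$, and put $\gamma=g(\bar t)$. We prove that, uniformly in $\theta$,

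$$\phi(\theta,\bar t)-\phi\big(\theta,T_j(\theta)\big)\preceq\gamma/h.\tag{12}$$

Summing (12) with weights $N_jp^y_{j,\bar t}$ and applying (2) then gives the lemma. We may assume $\gamma>0$ and $\theta<1$, because otherwise $\phi(\theta,\bar t)=0$. Write $T_0,T_1,\dots$ for the caps of the arm's batches.

*The initial cap.* Let $t$ maximize $x$ on $[0,\bar t]$. Nothing is lost by restricting to $[0,T_0]$ unless $t>T_0$, and then the loss is at most $s(T_0)$.

For $r\le t$, put $R(r)=\theta(q(t)-q(r))$. Optimality of $t$ gives $R(r)\le\min\{s(r),\gamma\}$. Thus $R(r+1)=R(r)-\theta s(r)\le(1-\theta)R(r)$ for $r<t$, and so $R(r)\le\gamma e^{-\theta r}$. With $k=\lceil1/\theta\rceil\le T_0+1$,

$$s(T_0)\le\theta\sum_{u=T_0-k+1}^{T_0}s(u)\le R(T_0-k+1)\le\gamma e^{2-H}=e\gamma/h.$$

*Later caps.* Let $I$ be batch $i$, not the last one. Put $m=2^i$, $\tau=\tau(m)$ and $\mu=m\gamma$. Consider the loss

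$$\ell_i=\phi(\theta,\bar t\wedge T_i)-\phi(\theta,\bar t\wedge T_{i+1})\le\gamma.$$

Let $t$ maximize $x$ on $[0,\bar t\wedge T_i]$. Lemma 5(a), with $f=ms$ and $\delta=0$, shows that

$$\max_{u\le t}|X_I(u)-mx(u)|\le\Delta_i:=D_I(\mu)+2\sum_{l\in\mathbb Z}\min\{1,\mu2^{-l}\}D_I(2^l).$$

The variable $\Delta_i$ does not depend on $\theta$. By Lemma 3, $\|\Delta_i\|_p\le C_p(\mu^{1/2}+\mu^{1/p})$ for even $p$.

If $\ell_i>0$, then $t$ is not acceptable. Let $r$ maximize $X_I$ on $[0,t]$. Then $r\le T_{i+1}$ and $X_I(r)>X_I(t)+\tau$, so $m\ell_i\le m(x(t)-x(r))\le2\Delta_i-\tau$. In all cases,

$$\ell_i\le\ell_i^*:=\min\{\gamma,2\Delta_i/m\}\,\mathbf 1\{2\Delta_i>\tau\}.$$

If $\mu\le1$, Markov's inequality for the moment of order $2p$ gives

$$\|\ell_i^*\|_p\le C_p\gamma\mu^{1/p}/\tau^2\le C_p\gamma\mu^{1/p}/h.$$

If $\mu>1$, we use $\ell_i^*\le\min\{2\Delta_i,(2\Delta_i)^3/\tau^2\}/m$ to get

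$$\|\ell_i^*\|_p\le C_p\gamma\min\{\mu^{-1/2},\mu^{1/2}/\tau^2\}.$$

For $m\ge h^2$, this minimum equals $h^{-1}\min\{h/\sqrt\mu,\sqrt\mu/h\}$. For $m<h^2$, it is at most $h^{-1}(m/h^2)^{1/4}$, because $\mu\le m$. Since $m$ and $\mu$ double with $i$, all these bounds form geometric series. Therefore $\sum_i\|\ell_i^*\|_p\le C_p\gamma/h$, which proves (12). □

Next, a cap accepted by one batch performs well on the following batch.

**Lemma 8.** *Fix $h$ and consecutive batches $I_i,I_{i+1}$ of an arm. There is $\eta'_i\preceq\tau(2^i)$ such that, for all $\theta$ and all subintervals $I'\subseteq I_{i+1}$,*

$$X_{I'}(T_{i+1})\ge|I'|\phi(\theta,T_i)-\mu/h-\eta_i',\qquad G_{I'}(T_{i+1})\le3\mu+\eta_i',$$

*where $\mu=G_{I_i}(T_i)$.*

*Proof.* Apply Lemma 4 to $I=I_i\cup I_{i+1}$, with $m=|I|\le3\cdot2^i$, $\tau=\tau(m)$ and $Z=Z_I$. By (9), every subinterval $I''\subseteq I$ satisfies $\big|X_{I''}(t)-|I''|x(t)\big|\le Zw(t)$, where

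$$w(t)=\psi(mg(t)+\tau)+\theta\sum_{u<t}\psi(ms(u)+\tau).$$

We claim that $w(t)\le CZ(\psi(\mu+\tau)+\tau)$ at the following two caps, both of which are at most $H/\theta$.

- At $t=T_{i+1}$, use (10) to replace $mg$ and $ms$ by $G_{I_i}$ and $S_{I_i}$. Acceptability lets us apply Lemma 5(c) with $f=S_{I_i}$ and $\delta=\tau$.
- At a maximizer $t^\dagger$ of $x$ on $[0,T_i]$, apply Lemma 5(c) with $f=ms$, $\delta=0$, and $mg(t^\dagger)$ in place of $\mu$. By (10), $mg(t^\dagger)+\tau\le Z(\mu+\tau)$.

Thus the deviations of both profit and reward at these two caps are at most $E=CZ^2(\psi(\mu+\tau)+\tau)$, and we may take $E\ge\tau$. Inequality (3) gives $2^ix(T_{i+1})\ge2^i\phi(\theta,T_i)-3E$. Since $|I'|\le2^{i+1}$,

$$X_{I'}(T_{i+1})\ge|I'|\phi(\theta,T_i)-7E,\qquad G_{I'}(T_{i+1})\le2\mu+3E.$$

Finally, (8) gives $7E\le\mu/h+CZ^8\tau$. □

A *state* of epoch $h$ is a profile recorded just after the algorithm has dealt with a job. It gives each job the last cap assigned to it *during this epoch*, or zero if there is none. The actual work done at that moment is $V\vee W$, where $W$ is the state and $V$ is the maximum of the final states of earlier epochs.

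**Lemma 9.** *Uniformly over the states $W$ of epoch $h$, we have $\mathrm{gap}(W)\preceq hM_h$.*

*Proof.* Let $\theta$ be the current price, $\theta'=(1+1/h)\theta$ the previous one, and $b=\mathrm{cost}(W)$. Each batch has its cap for one of these two prices. The exception is the current batch, which splits into two intervals of that kind.

Apply Lemma 8 to every batch or interval outside the first batches, at its own price. Each reward $\mu$ that appears was collected before the current extension began, when the total reward was below $n_h$. Each batch supplies at most two such terms, so their sum is at most $2n_h$. The first batch of an arm is a single job. At its own price, its profit is at least $-H$, while $\phi\le1$.

Profits and caps can only rise when the price falls from $\theta'$ to $\theta$. Summing, and using (6) and $n_h/h=hM_h$, we obtain

$$\mathrm{rew}(W)-\theta b\ge\Phi_h(\theta')-\Xi,\qquad \Xi\preceq hM_h,\qquad \mathrm{rew}(W)\preceq n_h.\tag{13}$$

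In particular, $\theta' b\preceq n_h$ and $\Phi_h(\theta')\preceq n_h$.

We next show that the epoch cannot consume a budget worth much more than $n_h$. Let $l\ge0$ be the least integer with $F(b)\le4^ln_h$. For each $k\ge0$, let $Y_k$ be given by Lemma 7 with precision $2^kh$ and $y=4^kn_h$. By (11),

$$F(b)\le\Phi_h(\theta')+2^l\theta'b+2^lY_ln_h.$$

We have $Y_l\le(3/2)^l\sum_k(2/3)^kY_k$, and this sum is tame. Hence $F(b)\preceq3^ln_h$. If $l\ge1$, then also $F(b)>4^{l-1}n_h$. It follows that $(4/3)^l\preceq1$, and taking the eighth power gives $8^l\preceq1$.

Now let $Y_k'$ be given by Lemma 7 with precision $h$ and $y=4^kn_h$. Combining that lemma at price $\theta'$ with (13),

$$\mathrm{gap}(W)\le\Xi+\frac{\theta b}h+\frac{4^lY_l'\,n_h}h.$$

Since $4^lY_l'\le8^l\sum_k2^{-k}Y_k'\preceq1$, all three terms are $\preceq hM_h$. □

**Lemma 10.** *Let $V$ be the work done before epoch $h$. Uniformly over the states $W$ of that epoch, $\mathrm{gap}(V\vee W)-\mathrm{gap}(V)\preceq hM_h$.*

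*Proof.* By Lemmas 2 and 9, it suffices to show that $-\mathrm{gap}(U)\preceq hM_h$ for $U=V\wedge W$. We have $\mathrm{rew}(U)\le\mathrm{rew}(V)<n_h$. Epochs end only after complete extensions. So $U$ is constant on every batch except possibly one, where it is constant on a prefix and on the remaining suffix.

Let $\mathcal I$ consist of all batches, together with their prefixes and suffixes whose length is a power of two. Any nonempty prefix or suffix of a batch is contained in a member of $\mathcal I$ at most twice as long. By (6),

$$\sum_{I\in\mathcal I}\tau(|I|)^2\le C\sum_j\Big(\sum_{i:\,2^i\le N_j}\tau(2^i)\Big)^2\le C(hM_h)^2.$$

The variables of Lemma 6 therefore satisfy $\max_{I\in\mathcal I}\eta_I\le(\sum_{I\in\mathcal I}\eta_I^2)^{1/2}\preceq hM_h$. Their sum over all batches is also $\preceq hM_h$.

Apply Lemma 6 to the unsplit batches and to the two pieces. Uniformly in $\theta>0$,

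$$\mathrm{rew}(U)-\theta\,\mathrm{cost}(U)-\sum_jN_j\phi_j(\theta)\preceq hM_h.$$

Taking the supremum over $\theta$ and using (1) proves the claim. □

*Proof of the Main Theorem 1.* Put $n=F(B)$. We first show that

$$\mathbb E[\mathrm{DPA}(B)]\ge n-C\Gamma(n).\tag{14}$$

We may assume that $\mathbb E[\mathrm{DPA}(B)]<n$. By (5), we may also assume that $h_*=h(n)>1$.

If all jobs finish within the budget, then $\mathrm{DPA}(B)\ge n$. Otherwise, let the algorithm continue until it has dealt with the job that received the $B$-th unit. The resulting profile costs at least $B$ and has reward at most $\mathrm{DPA}(B)+1$. An epoch $h>1$ has begun by then only if $\mathrm{DPA}(B)\ge n_{h/2}\ge n_h/4$. Summing Lemma 10 over the epochs gives tame variables $Y_h$ with

$$n-\mathrm{DPA}(B)\le1+\sum_{h\le h_*}Y_hhM_h+\sum_{h>h_*}Y_hhM_h\,\mathbf 1\{\mathrm{DPA}(B)\ge n_h/4\},$$

where $h$ ranges over powers of two.

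Since $M_{h_*/2^l}\le(1+2l)M_{h_*}$, the first sum has expectation at most $Ch_*M_{h_*}$. By the Hölder and Markov inequalities, the second sum has expectation at most

$$C\sum_{h>h_*}hM_h\Big(\frac n{n_h}\Big)^{3/4}=Cn^{3/4}\sum_{h>h_*}h^{-1/2}M_h^{1/4}\le Ch_*M_{h_*},$$

where we used $n\le h_*^2M_{h_*}$. Now (5) proves (14).

Finally, let $n'=\min\{F(B),\mathrm{OPT}(B)\}$. By (14) and (4), $\mathbb E[\mathrm{DPA}(B)]\ge n'-C\Gamma(\mathrm{OPT}(B))$. By Lemma 1, $n'\ge\mathrm{OPT}(B)-C\Gamma(\mathrm{OPT}(B))$. Together these give the theorem. □

*Proof of Corollary 1.* (1) Given the multisets, *i.i.d.* jobs are in uniformly random order. Hence $\mathrm{OPT}^{\rm iid}(B)\le n:=\mathbb E[\mathrm{OPT}(B)]$. Theorem 1 and Jensen's inequality give $\mathbb E[\mathrm{DPA}(B)]\ge n-C\Gamma(n)$. Apply (4).

(2) Let $n$ be the informed optimum of the real-valued instance. Round all costs up to multiples of $\delta=B_0/N^2$, measure them in units of $\delta$, and put $B'=\lfloor B/\delta\rfloor\ge N^2$.

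An informed policy for the real instance can be imitated on the rounded one with budget $B'+N$, by keeping every age rounded up. When a job finishes, the imitator draws its exact cost from the unused jobs having the same rounded pair. For the rounded instance, concavity, Lemma 1 and (4) now give

$$F(B')\ge(1-1/N)F(B'+N)\ge n-C\Gamma(n)-n/N,$$

and $n/N\le\Gamma(n)$. The first $B'$ steps of DPA cost at most $B$ on the real instance. Conclude from (14) and (4) as above. □

## 8. Lower Bound Analysis

We use the change-of-measure method of Auer et al. (2002), with the budget split by both arm and age. All parts are perturbed independently, so observing one part reveals nothing about another.

*Proof of the Main Theorem 2.* Put $p=n/(4N)$ and

$$L=\big\lfloor\log_2\min\{1/p,N/2\}\big\rfloor-1,\qquad \epsilon=\tfrac1{544}\min\big\{1,\sqrt{KL/n}\big\}.$$

Then $L\ge1$ and $L\ge\ln(e+N/n)/C$. For $i\in[L]$, *band* $i$ consists of the ages $2^i\le u<2^{i+1}$. At most $\kappa_i=\min\{B,2^iN/K\}$ units can be spent in this band of any one arm. Put $\pi_i=B/(4KL\kappa_i)$. Since $B/\kappa_i\le1+K2^{-i}$, we have $\sum_i\pi_i\le1/2$.

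Draw independent signs $\sigma_{j,i}$, equal to $+1$ and to $-1$ with probability $\pi_i/2$ each, and to $0$ otherwise. A job of arm $j$ that is paid at an age in band $i$ finishes with probability $p(1+\epsilon\sigma_{j,i})$. At all other ages it finishes with probability $p$. Given the signs, this defines an *i.i.d.* instance with unit rewards and $\mathrm{OPT}^{\rm iid}(B)\le2pB\le n$.

Let $U_{j,i}$ be the budget spent in band $i$ of arm $j$. Every policy has expected reward at most

$$pB+p\epsilon\sum_{j,i}\mathbb E[\sigma_{j,i}U_{j,i}],\tag{15}$$

with equality if it always spends the whole budget.

*The learner.* Fix $(j,i)$, and let subscripts $+,-,0$ denote conditioning on $\sigma_{j,i}$. The divergence of $\mathrm{Bernoulli}(p)$ from $\mathrm{Bernoulli}(p(1\pm\epsilon))$ is at most $4p\epsilon^2$. By the chain rule and convexity, the laws of the observed history satisfy

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\pm)\le4p\epsilon^2\,\mathbb E_0[U_{j,i}]\le8p\epsilon^2\,\mathbb E[U_{j,i}].$$

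Pinsker's inequality and $0\le U_{j,i}\le\kappa_i$ give

$$\mathbb E[\sigma_{j,i}U_{j,i}]=\frac{\pi_i}2\big(\mathbb E_+[U_{j,i}]-\mathbb E_-[U_{j,i}]\big)\le2\pi_i\kappa_i\epsilon\sqrt{p\,\mathbb E[U_{j,i}]}.$$

Since $\sum_{j,i}U_{j,i}\le B$, the Cauchy–Schwarz inequality bounds the sum in (15) by $(B\epsilon/4)\sqrt{n/(KL)}\le B/2176$.

*A policy that knows the signs.* Call arm $j$ *good at* $i$ if its only nonzero sign is $\sigma_{j,i}=+1$. Put $\xi_j=\kappa_i$ in that case, and $\xi_j=0$ if the arm is not good at any band. The $\xi_j$ are independent and lie in $[0,B]$, and $\mathbb E[\xi_j]\ge\sum_i\kappa_i\pi_i/4=B/(16K)$. Therefore

$$\mathbb E\min\Big\{B,\sum_j\xi_j\Big\}\ge B\Big(1-\prod_j\big(1-\mathbb E[\xi_j]/B\big)\Big)\ge B/17.$$

Give cap $2^{i+1}\le B/2$ to the jobs of every arm that is good at $i$. Select such jobs until their caps sum to at least $B/2$, or none remain. The sum of the selected caps lies between $\frac12\min\{B,\sum_j\xi_j\}$ and $B$. Run the selected jobs with these caps. Spend the rest of the budget on first steps of untouched jobs, which is possible because $B=N$.

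This policy never enters a negative band. Each selected job reaches its cap with probability at least $(1-2p)^{1/p}\ge1/16$, and then half of its cap was spent in a positive band. The sum in (15) is thus at least $B/(17\cdot64)=B/1088$.

Averaged over the signs, the regret is at least $p\epsilon B/2176\ge\min\{n,\Gamma(n)\}/C$. Some choice of signs attains at least this average. □

## 9. Other Related Work

Individual limits on the number of pulls were studied for fixed costs by Tran-Thanh et al. (2014) and Rangi and Franceschetti (2018). Badanidiyuru et al. (2018) treat general resource constraints with bounded *i.i.d.* consumption. Pulls cannot be interrupted in these models. Cayci et al. (2019) and Sharoff et al. (2020) allow the learner to give up on an *i.i.d.* pull.

For a single success with unlimited independent attempts, Luby et al. (1993) showed that not knowing the runtime distribution costs a logarithmic factor in the worst case; see also Scaman (2023). The logarithm in our rate has the same origin, namely the unknown scale of the useful caps. Here it enters only the additive regret.

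For known distributions, priority by the slopes of concave envelopes goes back to Sevcik (1974) and Gittins (1979). Dean et al. (2008) and Gupta et al. (2011) give constant-factor approximations for stochastic knapsack problems, the latter with cancellation. Motwani et al. (1994) compare schedulers that do not know job sizes with fully clairvoyant ones. Merlis et al. (2023) learn exponential job types in order to minimize flow time.

Benchmarks that know an instance up to a permutation come from compound decision theory (Hannan & Robbins, 1955; Greenshtein & Ritov, 2009). They also appear in instance-optimal learning (Valiant & Valiant, 2016). Lemma 1 is a sequential counterpart of the comparison between simple and permutation-invariant rules in compound decision theory.

## 10. Conclusion and Future Directions

With free pausing and rewards in $[0,1]$ paid on completion, one algorithm comes within $O(\Gamma(\mathrm{OPT}(B)))$ of the informed optimum on every instance and at every budget. For equal individual budgets, this rate, truncated at $\mathrm{OPT}(B)$, cannot be improved in the worst case. We have not optimized the constants or run experiments.

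Several questions remain. The exact rate for very unequal individual budgets is open. We do not know whether the same guarantee can be combined with faster rates on well-separated instances. It would also be useful to allow a charge for resuming a job, or progress signals observed before a job finishes.
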